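# The Sample Complexity of KL-Regularized Planning in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant in the exponent, the number of simulator calls needed for KL-regularized planning in Markov decision processes with arbitrary state and action spaces. Let $H$ be the horizon, $\beta$ the KL coefficient and $\epsilon$ the accuracy, and let the total reward lie in $[0,1]$. The complexity of estimating the optimal value is $(2H/\beta)^{\Theta(\kappa)}\epsilon^{-\Theta(1)}$, where
$$\kappa=\frac{1/\beta}{\log(1+1/\beta)}+\log\log\frac1\epsilon .$$
Earlier bounds for stochastic transitions were exponential in the horizon. Ours is polynomial for fixed $\beta$ and $\epsilon$, and the order of its degree is optimal.

We also settle whether the coverage guarantee of best-of-$N$ sampling extends to stochastic environments. Competing at a fixed accuracy with all policies of likelihood ratio at most $C$ takes $C^{\Theta(1+\log H/\log\log C)}$ calls, whereas $O(HC)$ calls suffice under deterministic transitions. The upper bounds come from iterating a smoothed information relaxation, whose error decreases from $g$ to $g-\log(1+g)$ regardless of the horizon.

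## 1 Introduction

We study the control problem of steering a base policy $\pi_0$ toward a reward $R\in[0,1]$ over $H$ steps:
$$
F^*:=\sup_{\pi}\Big[\,\mathbb E^{\pi}R(s_H)-\beta\,\mathrm{KL}\big(\mathbb P^{\pi}\,\|\,\mathbb P^{\pi_0}\big)\Big]. \tag{1}
$$
Here $\mathbb P^\pi$ is the law of the trajectory under $\pi$. For uniform $\pi_0$, this is entropy-regularized control. When $\pi_0$ is a pretrained model, it is the usual alignment objective. We may sample from $\pi_0$ and from a simulator of the environment. We assume nothing else about the states, the actions or the value function.

Under deterministic transitions, long horizons cause little difficulty. We then have $F^*=\beta\log\mathbb E^{\pi_0}e^{R/\beta}$, which can be estimated from $O(e^{1/\beta}\epsilon^{-2})$ independent rollouts. Similarly, the best of $\lceil C\log(1/\epsilon)\rceil$ rollouts competes up to $\epsilon$ with every policy whose likelihood ratio to $\pi_0$ is at most $C$.

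Both methods fail under stochastic transitions. Reweighting whole trajectories favors lucky transitions along with good actions, and an agent cannot reproduce the luck. The known general planners separate the two by nesting one Monte Carlo estimate per time step, at a cost exponential in $H$. To our knowledge, the true horizon dependence of (1) was open, with all possibilities between linear and exponential remaining. We determine it.

**Upper bounds.** We show that a nesting depth of $O(\kappa)$ suffices for every horizon. The resulting algorithm estimates $F^*$ and draws actions from a near-optimal policy. Its cost does not depend on the number of states or actions.

**Lower bounds.** We show that $\Omega(\kappa)$ factors polynomial in $H$ are unavoidable. For long horizons, this holds with two actions, a uniform base policy and known transitions. In particular, no bound of the form $f(\beta,\epsilon)H^{O(1)}$ is possible, and neither is $\mathrm{poly}(H,1/\epsilon)$ at fixed $\beta$. Competing with policies of likelihood ratio at most $C$ cannot be done in $\mathrm{poly}(H,C)$ calls.

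Sec. 2 gives the model and the main theorems. Sec. 3 analyzes an exact iteration, which Sec. 4 implements by sampling. Sec. 5 proves the lower bounds.

### 1.1 Related Work

**Table 1.** Numbers of oracle calls. Here $\lambda=1/\beta$ and $A$ is the number of actions. The last two rows are for fixed $\epsilon$.

| Task | Transitions | Method | Calls |
|---|---|---|---|
| Value | deterministic | Independent rollouts | $O(He^{\lambda}\epsilon^{-2})$ |
| Value | stochastic | Sparse sampling (Kearns et al., 2002) | $(AH/\epsilon)^{O(H)}$ |
| Value | stochastic | SmoothCruiser (Grill et al., 2019) | $\widetilde O(\epsilon^{-4})$ times a factor exponential in the effective horizon |
| Value | stochastic | **Thm. 2**, upper and lower bound | $(2H\lambda)^{\Theta(\kappa)}\epsilon^{-\Theta(1)}$ |
| Ratio $\le C$ | deterministic | Best-of-$N$ | $O(HC)$ |
| Ratio $\le C$ | stochastic | **Thm. 3**, upper and lower bound | $C^{\Theta(1+\log H/\log\log C)}$ |

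**Planning with a Generative Model.** Kearns et al. (2002) gave a planner whose cost is independent of the number of states, along with an exponential lower bound for unregularized problems. The closest work to ours is that of Grill et al. (2019), who used the smoothness of the regularized Bellman operator to obtain a polynomial dependence on $1/\epsilon$. Dam (2026) develops a second-order version. Beck et al. (2025) treat unregularized Bellman equations, and Syed and Wang (2023) treat nested expectations of fixed depth. These last four analyses hold the discount factor or the depth fixed, while our subject is the growth with the horizon.

**Search Guided by a Base Policy.** Guarantees in terms of the probability that the base policy assigns to good behavior are known for tree search (Orseau et al., 2018) and for inference-time alignment (Huang et al., 2025). They concern deterministic or single-turn problems. The log-expectation formula goes back to linearly solvable control (Todorov, 2006). Levine (2018) discusses its optimism under stochastic transitions.

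**Information Relaxations.** Rogers (2002), Haugh and Kogan (2004) and Brown et al. (2010) bound a control problem from above by revealing the future and subtracting a martingale penalty. Chen and Glasserman (2007) and Chen et al. (2024) iterate this construction and reach the true value after a number of iterations of the order of the horizon. Our iteration is a log-sum-exp version of theirs. Our contribution to it is the horizon-free rate and the sampling implementation.

Chen and Goldberg (2026) first obtained a nesting depth independent of the horizon, for optimal stopping. Cetin et al. (2025) obtain one for stochastic packing. In those problems the decisions do not affect the law of the underlying process. Local quadratic convergence is known for soft policy iteration, with constants that depend on the discount factor (Cen et al., 2022).

### 1.2 Notation

Logarithms are natural unless a base is shown. We write $u\asymp v$ if $u/v$ is bounded above and below by positive absolute constants. Throughout,
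$$\lambda=1/\beta,\qquad \psi(g)=g-\log(1+g),\qquad \sigma(z)=1/(1+e^{-z}).$$
On $[0,\infty)$, the function $\psi$ is increasing, is $1$-Lipschitz, and satisfies $\psi(g)\le g^2/2$. All spaces are standard Borel, and all functions on states are bounded and measurable.

## 2 Planning with a Base Policy

### 2.1 Oracles

An *instance* consists of:

- state sets $\mathcal S_0,\dots,\mathcal S_H$, an initial state $s_0\in\mathcal S_0$ and an action set;
- a kernel $P(\cdot\mid s,a)$ leading from $\mathcal S_t$ to $\mathcal S_{t+1}$;
- a base policy $\pi_0(\cdot\mid s)$ and a reward $R:\mathcal S_H\to[0,1]$.

Running rewards with total in $[0,1]$ are covered by storing their sum in the state. For a possibly history-dependent policy $\pi$, let $J(\pi)=\mathbb E^\pi R(s_H)$ and $\mathrm{KL}(\pi)=\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\pi_0})$.

An *oracle call* draws $a\sim\pi_0(\cdot\mid s)$, draws $s'\sim P(\cdot\mid s,a)$, or returns $R(s)$, for arguments chosen by the algorithm. A *planner* controls one real episode and may make oracle calls before each action.

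**Definition 1.** We consider three worst-case complexities over instances of horizon $H$.

1. $N_{\rm val}(H,\beta,\epsilon)$ is the least call budget with which an algorithm can estimate $F^*$ to within $\epsilon$ with probability at least $2/3$.
2. $N_{\rm KL}(H,D,\epsilon)$ is the least call budget with which a planner can earn expected reward at least $J(\pi)-\epsilon$ for every $\pi$ with $\mathrm{KL}(\pi)\le D$.
3. $N_{\rm cov}(H,C,\epsilon)$ is defined in the same way, for the policies with $d\mathbb P^\pi/d\mathbb P^{\pi_0}\le C$.

### 2.2 Main Results

Let $\epsilon_0>0$ be a sufficiently small absolute constant.

**Theorem 2.** *Let $H\ge1$, $\beta\in(0,1]$ and $\epsilon\in(0,\epsilon_0]$, and set $\kappa=\lambda/\log(1+\lambda)+\log\log(1/\epsilon)$. Then*
$$\log N_{\rm val}(H,\beta,\epsilon)\asymp\kappa\log(2H\lambda)+\log(1/\epsilon).$$

**Theorem 3.** *Let $H\ge2$.*

*(i) For $D\ge1$, $\epsilon\in(0,\epsilon_0]$ and $x=D/\epsilon$,*
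$$\log N_{\rm KL}(H,D,\epsilon)\asymp\frac{x}{\log x}\,\log(Hx).$$

*(ii) For $\epsilon\in(0,1/4]$ and $C$ above an absolute constant, with implied constants depending only on $\epsilon$,*
$$\log N_{\rm cov}(H,C,\epsilon)\asymp\Big(1+\frac{\log H}{\log\log C}\Big)\log C .$$

We prove the upper bounds in Sec. 4.3 and the lower bounds in Sec. 5.4. Both proofs use
$$\lambda\le\kappa^2,\qquad \kappa\log(2\kappa)=O\big(\lambda+\log(1/\epsilon)\big). \tag{2}$$
The first bound follows from $\log(1+\lambda)\le\sqrt\lambda$. The second follows by bounding $\kappa$ by twice the larger of its two terms.

### 2.3 The Soft Bellman Operator

For a function $U$ on states, let $PU(s,a)=\int U(s')P(ds'\mid s,a)$, and define
$$
TU(s)=\begin{cases}\log\int e^{PU(s,a)}\,\pi_0(da\mid s),& s\notin\mathcal S_H,\\ \lambda R(s),& s\in\mathcal S_H.\end{cases}
$$
The operator $T$ is monotone. Backward induction gives its unique fixed point $V$, and $0\le V\le\lambda$. The *residual* and the *greedy policy* of $U$ are
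$$r_U=U-TU,\qquad \pi_U(da\mid s)=e^{PU(s,a)-TU(s)}\,\pi_0(da\mid s).$$
We write $E_Uf(s)=\int Pf(s,a)\,\pi_U(da\mid s)$. At nonterminal states, the definitions give
$$T(U+f)(s)=TU(s)+\log\int e^{Pf(s,a)}\,\pi_U(da\mid s). \tag{3}$$

Any action distribution $\nu$ at a nonterminal state satisfies $\int PU\,d\nu-\mathrm{KL}(\nu\|\pi_0)=TU-\mathrm{KL}(\nu\|\pi_U)$. Summing along a trajectory gives the standard identity
$$
\lambda J(\pi)-\mathrm{KL}(\pi)=U(s_0)-\mathbb E^\pi\sum_{t=0}^H r_U(s_t)-\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\pi_U}). \tag{4}
$$
Taking $U=V$ shows that $V(s_0)=\lambda F^*$.

We call $U$ a *supersolution with gap $g$* if $r_U\ge0$ and $U-V\le g$ at every state. By monotonicity and backward induction, every supersolution satisfies $U\ge V$.

## 3 Iterated Relaxation

Let $U$ be a supersolution and let $\eta\in[0,1)$. For $s\in\mathcal S_t$, define
$$
q_U(s)=\mathbb E^{\pi_U}\Big[\exp\Big(-\sum_{i=t}^Hr_U(s_i)\Big)\,\Big|\,s_t=s\Big],\qquad
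\Gamma_\eta U=U+\log\big(\eta+(1-\eta)q_U\big).
$$
Changing measure from $\pi_U$ to $\pi_0$ gives
$$
\Gamma_0U(s)=\log\mathbb E^{\pi_0}\Big[\exp\Big(\lambda R(s_H)-\sum_{i=t}^{H-1}\big(U(s_{i+1})-PU(s_i,a_i)\big)\Big)\,\Big|\,s_t=s\Big].
$$
Thus $\Gamma_0$ applies the formula for deterministic transitions after subtracting the luck of each transition, as measured by $U$. The parameter $\eta$ keeps the correction bounded, which we need for sampling.

**Proposition 4.** *If $U$ is a supersolution with gap $g$, then $\Gamma_\eta U$ is a supersolution with gap $\psi\big(\frac{1+g}{1-\eta}-1\big)$. In particular, $\Gamma_0U$ has gap $g-\log(1+g)$.*

*Proof.* Write $r=r_U$, $q=q_U$, $w=\eta+(1-\eta)q$ and $Y=U-V\in[0,g]$. We have $q=e^{-r}E_Uq$ at nonterminal states and $q=e^{-r}$ at terminal states.

We first check the supersolution property. Since $r\ge0$, we have $w\ge e^{-r}E_Uw$ at nonterminal states. By (3) and Jensen's inequality,
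$$T(U+\log w)\le TU+\log E_Uw=U+\log(e^{-r}E_Uw)\le U+\log w .$$
At terminal states, $w\ge e^{-r}$ gives $U+\log w\ge\lambda R$.

Next, we show by backward induction that
$$Y\le(1+g)(1-q). \tag{5}$$
At a nonterminal state, (3) with $f=-Y$ gives
$$Y=r-\log\int e^{-PY}d\pi_U. \tag{6}$$
Hence $Y\le r+E_UY$ by Jensen's inequality. We average this bound and the bound $Y\le g$, with weights $e^{-r}$ and $1-e^{-r}$. Using $re^{-r}\le1-e^{-r}$ and the induction hypothesis,
$$
\begin{aligned}
Y&\le re^{-r}+e^{-r}E_UY+(1-e^{-r})g\\
&\le(1+g)(1-e^{-r})+(1+g)e^{-r}(1-E_Uq)=(1+g)(1-q).
\end{aligned}
$$
At a terminal state we have $Y=r$. The same computation applies there with $0$ in place of $E_UY$ and $1$ in place of $E_Uq$. This proves (5).

Finally, let $G=(1+g)/(1-\eta)$. Since $1-q=(1-w)/(1-\eta)$, we obtain
$$\Gamma_\eta U-V=Y+\log w\le G(1-w)+\log w\le G-1-\log G .$$
The last step maximizes over $w>0$, with the maximum at $w=1/G$. ∎

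A supersolution with a small gap also yields a good policy, without any loss in $H$.

**Lemma 5.** *If $U$ is a supersolution with gap $g$, then $\lambda J(\pi_U)-\mathrm{KL}(\pi_U)\ge V(s_0)-(e^g-1)$.*

*Proof.* Keep the notation above. At nonterminal states, (6), Jensen's inequality and $\log u\le u-1$ give
$$r\le\log\big(e^{Y}E_Ue^{-Y}\big)\le e^YE_Ue^{-Y}-1 .$$
Therefore $e^{-g}r\le e^{-Y}r\le E_Ue^{-Y}-e^{-Y}$. At terminal states, $e^{-g}r\le Ye^{-Y}\le1-e^{-Y}$.

Along a trajectory of $\pi_U$, these bounds telescope in expectation to
$$e^{-g}\,\mathbb E^{\pi_U}\sum_{t=0}^H r(s_t)\le1-e^{-Y(s_0)}\le1-e^{-g}.$$
The claim follows from (4) and $U\ge V$. ∎

## 4 The Nested Rollout Algorithm

### 4.1 Description

Sampling errors could compound across the iterations of $\Gamma_\eta$. We avoid this by defining each iterate through the mean of its estimator, so that the estimator is unbiased by construction. A small deterministic drift then restores the supersolution property exactly.

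Assume $\lambda\ge1$. Set $g_0=\lambda$ and, for $k\ge1$,
$$
\delta_k=\tfrac18\min\{g_{k-1},1\}^2,\qquad g_k=\psi(g_{k-1})+\delta_k,\qquad \eta_k=\frac{\delta_k}{4(1+\lambda)},
$$
$$
L_k=\log\frac1{\eta_k},\qquad\gamma_k=\frac{\delta_k}{4(H+1)},\qquad m_k=\Big\lceil\Big(\frac{(H+1)k}{\eta_k^2\gamma_k}\Big)^2\Big\rceil .
$$
By Lemma 12 in Appendix A, the sequence $(g_k)$ is decreasing, so $(\eta_k)$ is non-increasing.

Every call in Algorithm 1 uses fresh randomness. The product in $\mathrm{Test}_k$ is the Poisson estimator of an exponential (see Beskos et al., 2006).

---

**Algorithm 1: Nested rollouts.** $\mathrm{Act}_0(s)$ draws an action from $\pi_0(\cdot\mid s)$. For $k\ge1$:

$\mathrm{Corr}_k(s)$, with output in $[-L_k,0]$:

1. Simulate $m_k$ trajectories from $s$ to $\mathcal S_H$, choosing actions with $\mathrm{Act}_{k-1}$.
2. At each visited state $y$, including the first and the last, and for each $1\le j<k$, let $\hat\xi_j$ be the average of $m_k$ calls to $\mathrm{Corr}_j(y)$. If $y$ is nonterminal, also let $\hat z_j$ be the larger of $\eta_j$ and the acceptance frequency in $m_k$ calls to $\mathrm{Test}_j(y)$.
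3. Let $\hat r(y)$ be the positive part of
$$\begin{cases}\sum_{j<k}(\hat\xi_j+2\gamma_j-\log\hat z_j),&y\notin\mathcal S_H,\\ \lambda-\lambda R(y)+\sum_{j<k}(\hat\xi_j+\gamma_j),&y\in\mathcal S_H.\end{cases}$$
4. Let $\hat q$ be the average over the trajectories of $\exp(-\sum_y\hat r(y))$. Return $\log(\eta_k+(1-\eta_k)\hat q)$.

$\mathrm{Test}_k(s)$:

1. Draw $a\leftarrow\mathrm{Act}_{k-1}(s)$ and $n\sim\mathrm{Poisson}(L_k)$.
2. For $i=1,\dots,n$, draw $s_i'\sim P(\cdot\mid s,a)$ and $X_i\leftarrow\mathrm{Corr}_k(s_i')$.
3. Accept $a$ with probability $\prod_{i=1}^n(1+X_i/L_k)$.

$\mathrm{Act}_k(s)$: repeat $\mathrm{Test}_k(s)$ and return the first accepted action.

---

### 4.2 Convergence Analysis

Let $\xi_k(s)=\mathbb E\,\mathrm{Corr}_k(s)$, and let $z_k(s)$ be the acceptance probability of $\mathrm{Test}_k(s)$. Define deterministic functions
$$
U_0\equiv\lambda,\qquad U_k=U_{k-1}+\xi_k+\big(2(H-t)+1\big)\gamma_k\quad\text{on }\mathcal S_t. \tag{7}
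$$

**Proposition 6.** *For every $k\ge0$, the output of $\mathrm{Act}_k(s)$ has law $\pi_{U_k}(\cdot\mid s)$, and $U_k$ is a supersolution with gap $g_k$.*

*Proof.* Both claims hold for $k=0$. Assume that they hold for all indices below $k$.

*The sampler.* Given $a$, the factors $1+X_i/L_k$ are independent, lie in $[0,1]$ and have mean $1+P\xi_k(s,a)/L_k$. By the Poisson generating function, $a$ is accepted with probability $e^{P\xi_k(s,a)}\ge\eta_k$. So $\mathrm{Act}_k$ has law proportional to $e^{P\xi_k}\pi_{U_{k-1}}$. This law is $\pi_{U_k}$, because the last term of (7) is constant on each layer. We also obtain
$$z_k(s)=\int e^{P\xi_k(s,a)}\pi_{U_{k-1}}(da\mid s)\in[\eta_k,1].$$

*The residuals.* By (3), (7) and the formula for $z_j$, for $1\le j\le k$,
$$
r_{U_j}-r_{U_{j-1}}=\begin{cases}\xi_j+2\gamma_j-\log z_j&\text{off }\mathcal S_H,\\ \xi_j+\gamma_j&\text{on }\mathcal S_H.\end{cases}
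$$
Moreover, $r_{U_0}$ equals $0$ off $\mathcal S_H$ and $\lambda-\lambda R$ on $\mathcal S_H$. Hence Step 3 of $\mathrm{Corr}_k$ would return exactly $r_{U_{k-1}}(y)\ge0$ if it were given $\xi_j(y)$ and $z_j(y)$.

*The bias.* Write $m=m_k$, $\eta=\eta_k$ and $\gamma=\gamma_k$. An average of $m$ independent copies of a variable with range of length $L$ has mean absolute error at most $L/(2\sqrt m)$. For $j<k$ we have $L_j\le1/\eta$, and the logarithm is $(1/\eta)$-Lipschitz on $[\eta_j,1]$. So, conditionally on the trajectories,
$$\mathbb E\,|\hat r(y)-r_{U_{k-1}}(y)|\le\frac{k-1}{\eta\sqrt m}.$$
Since $u\mapsto e^{-u}$ is $1$-Lipschitz on $[0,\infty)$,
$$\mathbb E\,|\hat q-q_{U_{k-1}}(s)|\le\frac{(H+1)(k-1)}{\eta\sqrt m}+\frac1{2\sqrt m}\le\frac{(H+1)k}{\eta\sqrt m}\le\eta\gamma .$$
Let $W=\Gamma_\eta U_{k-1}$. The map applied to $\hat q$ in Step 4 is $(1/\eta)$-Lipschitz, so $|U_{k-1}+\xi_k-W|\le\gamma$ everywhere. Equivalently,
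$$W+2(H-t)\gamma\ \le\ U_k\ \le\ W+2(H-t+1)\gamma\qquad\text{on }\mathcal S_t. \tag{8}$$

*The supersolution property.* By Prop. 4, $W$ is a supersolution. For $t<H$, apply the upper bound of (8) on $\mathcal S_{t+1}$ and the lower bound on $\mathcal S_t$. This gives
$$TU_k\le TW+2(H-t)\gamma\le W+2(H-t)\gamma\le U_k\qquad\text{on }\mathcal S_t .$$
On $\mathcal S_H$, we have $U_k\ge W\ge\lambda R$.

*The gap.* Since $g_{k-1}\le\lambda$ and $\eta\le1/2$,
$$\frac{1+g_{k-1}}{1-\eta}-1\le g_{k-1}+2(1+\lambda)\eta=g_{k-1}+\delta_k/2 .$$
Prop. 4 and (8) now give $U_k-V\le\psi(g_{k-1})+\delta_k/2+2(H+1)\gamma=g_k$. ∎

### 4.3 Oracle Complexity

**Proposition 7.** *Let $\tau\in(0,1/2]$, and let $K$ be the first index with $g_K\le\tau$. Then*
$$K=O\Big(\frac{\lambda}{\log(1+\lambda)}+\log\log\frac4\tau\Big).$$
*From any state, each procedure of index at most $K$ makes at most $(cH\lambda K)^{14K}\tau^{-56}$ oracle calls in expectation, where $c$ is an absolute constant.*

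*Proof.* The bound on $K$ is in Lemma 12. Let $B_k\ge1$ bound the expected cost of all procedures of index at most $k$, with $B_0=1$.

The procedure $\mathrm{Corr}_k$ visits at most $(H+1)m_k$ states and spends at most $2km_kB_{k-1}$ calls in expectation at each. Its expected cost is thus at most $B'=2(H+1)km_k^2B_{k-1}$. The expected cost of $\mathrm{Test}_k$ is at most $B_{k-1}+L_k(1+B')\le3B'/\eta_k$. By Wald's identity, that of $\mathrm{Act}_k$ is at most $3B'/\eta_k^2$. We may therefore take
$$B_k=6(H+1)k\,m_k^2\,\eta_k^{-2}B_{k-1}\le(c'H\lambda k/\delta_k)^{14}B_{k-1}$$
for an absolute constant $c'$. Lemma 12 gives $\prod_{k\le K}\delta_k^{-1}\le8^K\tau^{-4}$, and the claim follows. ∎

*Proof of the upper bound in Thm. 2.* Take $\tau=\epsilon/2$, so that $K=O(\kappa)$ and $0\le U_K(s_0)-V(s_0)\le\epsilon/2$. By (7),
$$U_K(s_0)=\lambda+\sum_{k=1}^K\big(\xi_k(s_0)+(2H+1)\gamma_k\big).$$
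Estimate each $\xi_k(s_0)$ by averaging $\lceil(6K/(\eta_K\epsilon))^2\rceil$ calls to $\mathrm{Corr}_k(s_0)$. The total mean absolute error is at most $\epsilon/12$, so the error exceeds $\epsilon/2$ with probability at most $1/6$. Outside this event, dividing by $\lambda\ge1$ gives $F^*$ to within $\epsilon$.

Abort when the number of calls exceeds six times its bound in expectation. This adds at most $1/6$ to the failure probability. Since $1/\eta_K\le32(1+\lambda)/\tau^2$, the logarithm of the budget is $O(\kappa\log(2H\lambda\kappa)+\log(1/\epsilon))$. The term $\kappa\log\kappa$ is absorbed by (2) and $\lambda\le\kappa\log(2\lambda)$. ∎

*Proof of the upper bounds in Thm. 3.* Take $\lambda=4x$ and $\tau=1/2$, and play $\mathrm{Act}_K$ at every real state. If $\mathrm{KL}(\pi)\le D$, then Lemma 5 and Prop. 6 give
$$J(\pi_{U_K})\ge\frac{V(s_0)-1}{\lambda}\ge J(\pi)-\frac{D+1}{\lambda}\ge J(\pi)-\frac\epsilon2 .$$
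After $2HB_K/\epsilon$ calls, stop simulating and act arbitrarily. By Markov's inequality, this loses at most a further $\epsilon/2$. Since $K=O(x/\log x)$ and $1/\epsilon\le x$, the bound in (i) follows.

For (ii), a likelihood ratio of at most $C$ implies $\mathrm{KL}(\pi)\le\log C$. Apply (i) with $D=\log C$ and accuracy $\min\{\epsilon,\epsilon_0\}$. ∎

## 5 Lower Bounds

### 5.1 The Hard Instances

Our instances contain a hidden random walk that is driven either by the actions or by the transitions. These cases have different values, but are hard to distinguish when the steps are small. We compose the construction recursively, as is usual in lower bounds for game trees (Saks and Wigderson, 1986).

**The tree.** Fix integers $K,h,M\ge1$. There are two actions, and $\pi_0$ is uniform. A *block* begins with $h$ rounds. In each round, an action leads from a *decision node* to one of two *chance nodes*, and a fair coin then selects one of two new decision nodes. After these rounds, one further step moves to one of $M$ new nodes uniformly at random, regardless of the action. We call these nodes the *exits* of the block.

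The root has level $K$. Each node of level $k\ge1$ starts a block whose exits have level $k-1$. The nodes of level $0$ are the leaves.

**The rewards.** Fix a step size $\Delta>0$, an offset $b\ge0$ and a scale $\alpha\in(0,1]$. Each node with a level has a hidden type in $\{0,1\}$. Given the type of the node that starts a block, we generate the block as follows.

- For type $1$, the two action edges of each decision node receive the signs $+1$ and $-1$, in an independent uniformly random order.
- For type $0$, the two edges leaving each chance node receive signs in this way instead.
- Each exit $y$ has score $S_y=\Delta\Sigma_y-b$, where $\Sigma_y$ is the sum of the $h$ signs on its path within the block. Given the signs, the exits have independent types, and $y$ has type $1$ with probability $\sigma(S_y)$.

The subtrees below different exits are generated independently given their types. A leaf of type $\theta$ has reward $\alpha\theta$. Let $\mathcal D_\theta$ be the resulting law of the rewards when the root has type $\theta$. The transitions are fixed and known, so only reward calls carry information.

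We call a realization *$\zeta$-typical* if, in every group of $M$ sibling exits, the fraction of type $1$ is within $\zeta$ of $\sigma(S)$, where $S$ is their common score. There are at most $K4^{hK}M^K$ groups. By Hoeffding's inequality, each fails this condition with probability at most $2e^{-2M\zeta^2}$. For any given $\zeta$, we choose $M$ so large that a realization is $\zeta$-typical with probability at least $0.99$ under both laws.

### 5.2 Indistinguishability

**Lemma 8.** *For any algorithm making at most $n$ reward calls, the total variation distance between its transcripts under $\mathcal D_0$ and $\mathcal D_1$ is at most $n\,(2\Delta\log_2n)^K$.*

*Proof.* We may assume that the algorithm is deterministic. Fix a transcript. It specifies a set $O$ of at most $n$ leaves, each with a value in $\{0,\alpha\}$. Its probability is the probability that these leaves take these values, even though they were chosen adaptively.

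Call a node with a level *active* if its subtree meets $O$. For an active node $u$, let $\Lambda^\theta_u$ be the probability of the specified values in its subtree, given that $u$ has type $\theta$. Set
$$\omega_u=\frac{|\Lambda_u^1-\Lambda_u^0|}{\max\{\Lambda_u^0,\Lambda_u^1\}}.$$
Active leaves have $\omega_u=1$. If $u$ starts a block, then
$$\Lambda_u^\theta=\mathbb E_\theta\prod_yf_y(S_y),\qquad f_y(z)=\sigma(z)\Lambda_y^1+(1-\sigma(z))\Lambda_y^0 .$$
The product runs over the active exits, and the expectation is over the signs of the block. By induction on the level, every $f_y$ is positive. Since $\sigma'=\sigma(1-\sigma)$ and $f_y\ge\sigma(1-\sigma)\max\{\Lambda_y^0,\Lambda_y^1\}$, the function $\log f_y$ is $\omega_y$-Lipschitz.

We now couple the signs of the two types, using the heavy-edge decomposition of Sleator and Tarjan (1983). At every decision or chance node of the $h$ rounds, call *heavy* the outgoing edge with more leaves of $O$ below it, breaking ties arbitrarily. Call the other edge *light*. Taking a light edge at least halves the number of such leaves. So the path to an active exit contains at most $\log_2n$ light edges.

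At each decision node, take the sign of its heavy action edge under type $1$. Under type $0$, assign the same sign to the heavy chance edge that follows this action. Order the signs at the other chance node independently. Both marginal laws are correct.

The two signs along a path agree in every round in which both edges are heavy. Hence the two scores of any active exit differ by at most $\rho:=2\Delta\log_2n$. Under the coupling, the two products are therefore always within a factor $\exp(\rho\sum_y\omega_y)$ of each other. The same holds for their expectations, so
$$\omega_u\le|\log\Lambda_u^1-\log\Lambda_u^0|\le\rho\sum_y\omega_y .$$

Iterating over the $K$ levels gives $\omega_{\rm root}\le n\rho^K$. Thus the probabilities $p_0,p_1$ of any transcript satisfy $|p_1-p_0|\le n\rho^K\max\{p_0,p_1\}$. Summing over the transcripts with $p_1>p_0$ proves the lemma. ∎

From now on, given $H$ and $K$, we set
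$$h=\lfloor(H-2)/K\rfloor-1,\qquad \ell=\log(20K).$$
The tree then takes at most $H-2$ steps. We pad instances to horizon $H$ with steps in which nothing happens.

**Corollary 9.** *There is an absolute constant $c_0$ such that the following holds. If $H\ge c_0K^6$ and $\Delta\le\sqrt{2\ell/h}$, then $h\ge10\ell$, and the distance in Lemma 8 is at most $1/20$ for all $n\le H^{K/5}$.*

*Proof.* For large $c_0$ we have $h\ge H/(2K)$. Hence $h\ge c_0K^5/2\ge10\ell$ and $h\ge H^{4/5}$. It follows that $n\le h^{K/4}$ and
$$2\Delta\log_2n\le h^{-1/4}\cdot\frac{K\sqrt{\ell}\,\log_2h}{h^{1/4}}\le\frac{h^{-1/4}}{20}.$$
The last step uses $h\ge c_0K^5/2$ with $c_0$ large. The distance is therefore at most $20^{-K}$. ∎

### 5.3 Separation of Values

We use two parameter settings, one for each term of $\kappa$. In both proofs, $S=\Delta\Sigma-b$, where $\Sigma$ is a sum of $h$ independent uniform signs.

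**Lemma 10.** *Let $h\ge10\ell$, $\Delta=\sqrt{2\ell/h}$, $b=2\ell$, $\alpha=1$ and $\zeta=e^{-\ell}$. Consider a $\zeta$-typical realization.*

*(i) If the root has type $0$, every policy satisfies $J(\pi)\le0.1$.*

*(ii) If the root has type $1$, some policy satisfies $J(\pi)\ge0.9$ and $d\mathbb P^\pi/d\mathbb P^{\pi_0}\le e^{22K\ell}$.*

*Proof.* (i) In a block of type $0$, the score has the law of $S$ under every policy. The probability of leaving through an exit of type $1$ is thus at most
$$\mathbb E\sigma(S)+\zeta\le\mathbb Ee^S+\zeta\le e^{h\Delta^2/2-2\ell}+\zeta=2e^{-\ell}=\frac1{10K}.$$
Earning reward $1$ requires such an exit in one of the $K$ blocks.

(ii) In a block of type $1$, the actions determine the signs. Let $\pi$ draw the sign sequence from the uniform law conditioned on $S\ge\ell$, and take the corresponding actions. Elsewhere, let $\pi$ follow $\pi_0$.

The event $S\ge\ell$ is the event $\Sigma\ge\sqrt{9\ell h/2}$. By Lemma 13, each block therefore contributes a factor of at most $e^{22\ell}$ to the likelihood ratio. The probability of leaving a block of type $1$ through an exit of type $0$ is at most $1-\sigma(\ell)+\zeta\le1/(10K)$. A union bound over the blocks completes the proof. ∎

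**Lemma 11.** *Let $\lambda\ge1$, $\Delta=h^{-1/2}$, $b=0$ and $\alpha=1/\lambda$. For sufficiently small $\zeta$, the root value $V$ in any $\zeta$-typical realization of type $1$ exceeds that in any $\zeta$-typical realization of type $0$ by at least $500\cdot1000^{-2^K}$.*

*Proof.* Define ideal values by $v_0^\theta=\theta$ and, with $d_k=v_k^1-v_k^0$,
$$v_k^0=v_{k-1}^0+d_{k-1}\,\mathbb E\sigma(S),\qquad v_k^1=v_{k-1}^0+\log\mathbb E\,e^{d_{k-1}\sigma(S)} .$$
These would be the exact values at level $k$ if every fraction equaled $\sigma(S)$. Indeed, in a block of type $0$ the two actions would always have equal values, so only the averages at chance nodes would matter. In a block of type $1$, only the log-mean-exp operations at decision nodes would matter.

The variable $Z=\sigma(S)-1/2$ is symmetric and $|Z|\le1/2$. Therefore
$$d_k=\log\mathbb E\cosh(d_{k-1}Z)\in[0,d_{k-1}]\subseteq[0,1].$$
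Since $\mathbb ES^2=1$ and $\mathbb ES^4\le3$, the Paley–Zygmund inequality gives $\Pr(|S|\ge1/2)\ge3/16$. On this event $|Z|\ge0.12$, so $\mathbb EZ^2\ge0.0027$. It follows that
$$d_k\ge\log(1+0.00135\,d_{k-1}^2)\ge d_{k-1}^2/1000,$$
and hence $d_K\ge1000^{1-2^K}$.

Averages and log-mean-exp operations are nonexpansive in the sup norm, and all $d_k\le1$. By induction, in a typical realization every node of level $k$ and type $\theta$ has value within $k\zeta$ of $v^\theta_k$. Taking $\zeta\le d_K/(4K)$ leaves a separation of at least $d_K/2$. ∎

### 5.4 Proofs of the Lower Bounds

*Proof of the lower bound in Thm. 2.* We begin with two standard one-step instances. Distinguishing a reward probability of $1/2+2\epsilon$ from one of $1/2-2\epsilon$ takes $\Omega(\epsilon^{-2})$ calls.

Next, take $A=\lfloor e^{\lambda/2}\rfloor$ actions and a uniform base policy. If one action has reward $1$ and the others have reward $0$, then $F^*\ge1/2$. If all have reward $0$, then $F^*=0$. Distinguishing these cases takes at least $A/3$ calls. Together, the two instances give
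$$\log N_{\rm val}=\Omega\big(\lambda+\log(1/\epsilon)\big). \tag{9}$$

Let $c_1$ be a large absolute constant. If $H<c_1\kappa^6$, then (2) gives $\kappa\log(2H\lambda)=O(\lambda+\log(1/\epsilon))$, and (9) suffices. Now suppose $H\ge c_1\kappa^6$. Then $\log(2H\lambda)=O(\log H)$, so it remains to prove $N_{\rm val}\ge H^{\Omega(\kappa)}$.

We define two depths.

- $K_1$ is the largest positive integer with $22K_1\log(20K_1)\le\lambda/2$, or $0$ if there is none.
- $K_2=\lfloor\log_2\log_{1000}\epsilon^{-1/2}\rfloor$ if $\lambda\le\epsilon^{-1/2}$, and $K_2=0$ otherwise.

For $\lambda$ above an absolute constant, $K_1\asymp\lambda/\log(1+\lambda)$. For $\lambda\le\epsilon^{-1/2}$, we have $K_2\asymp\log\log(1/\epsilon)$. For $\lambda>\epsilon^{-1/2}$, the value of $\lambda$ is large and the first term of $\kappa$ dominates. In all cases $K:=\max\{K_1,K_2\}\asymp\kappa$. So $H\ge c_0K^6$ if $c_1$ is large enough.

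If $K=K_1$, use Lemma 10. Typical instances have $F^*\le0.1$ for type $0$, and $F^*\ge0.9-22K\ell/\lambda\ge0.4$ for type $1$. Otherwise use Lemma 11. The typical values of $F^*$ are then separated by at least $500\sqrt\epsilon/\lambda\ge500\epsilon$.

In either case, an algorithm for $N_{\rm val}$ identifies the type of the root with probability at least $0.99\cdot\frac23=0.66$. By Cor. 9, an algorithm with at most $H^{K/5}$ calls identifies a uniformly random type with probability at most $0.525$. Hence $N_{\rm val}>H^{K/5}$. ∎

*Proof of the lower bounds in Thm. 3.* Let $u$ exceed a large absolute constant. We claim that, for an absolute constant $c>0$, every planner with at most
$$\exp\Big(c\,\frac u{\log u}\log(Hu)\Big) \tag{10}$$
calls falls more than $1/4$ short of some policy with likelihood ratio at most $e^u$, on some instance that uses at most $H-1$ steps.

Let $K$ be the largest integer with $\log2+22K\log(20K)\le u$. Then $K\asymp u/\log u$.

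Suppose first that $H<c_0K^6$. For small $c$, the budget (10) is at most $e^{u/2}$. Take $A=\lfloor e^u\rfloor$ actions with a uniform base policy, and give reward $1$ to a single uniformly random action. A planner with $n$ calls selects it with probability at most $(n+1)/A<3/4$. The policy that always selects it has likelihood ratio $A\le e^u$.

Suppose next that $H\ge c_0K^6$. For small $c$, the budget (10) is at most $H^{K/5}$. Let the two initial actions lead to two trees with the parameters of Lemma 10. Their types are $(1,0)$ or $(0,1)$ with equal probability, and they are independent given their types.

By Cor. 9 and the triangle inequality, the planner's transcripts before this choice are within distance $1/10$ under the two orders. So it chooses the tree of type $1$ with probability at most $0.55$. Conditionally on both trees being typical, this probability is at most $0.55/0.98<0.57$.

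On some typical instance, the planner's expected reward is therefore at most $0.57+0.43\cdot0.1<0.62$. By Lemma 10, a policy with likelihood ratio at most $2e^{22K\ell}\le e^u$ earns at least $0.9$ there. This proves the claim.

Part (ii) follows by taking $u=\log C$. For (i), take $u=x/4$. Prepend a transition that enters the hard instance with probability $4\epsilon$ and otherwise leads to reward $0$. The comparator then has $\mathrm{KL}(\pi)\le4\epsilon u=D$, and the planner falls short of it by more than $4\epsilon\cdot\frac14=\epsilon$. ∎

## 6 Future Directions

Our bounds determine the complexity of KL-regularized planning up to a polynomial. The constants in the exponents do not match, and Algorithm 1 is not designed to be practical. It would be interesting to find the exact power of $H$ paid at each level.

Thm. 3(ii) is tight only for fixed accuracy, and the joint dependence on $C$ and $\epsilon$ remains open. Finally, the hard instances hide whether the actions or the transitions drive the reward. A simulator that exposes its random seed, or a learned value function, might reveal this information. We would like to know which such assumptions restore a cost polynomial in $H$ and $C$.

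## A Auxiliary Lemmas

**Lemma 12.** *The sequence $(g_k)$ of Sec. 4.1 is positive and decreasing. For $\tau\in(0,1/2]$, the first index $K$ with $g_K\le\tau$ satisfies*
$$K=O\Big(\frac\lambda{\log(1+\lambda)}+\log\log\frac4\tau\Big),\qquad\delta_K\ge\frac{\tau^2}8,\qquad\prod_{k=1}^K\delta_k^{-1}\le8^K\tau^{-4}.$$

*Proof.* If $g_{k-1}\ge1$, then $\delta_k=\frac18\le\frac14\log2$, so
$$g_k\le g_{k-1}-\tfrac34\log(1+g_{k-1}).$$
If $g_{k-1}<1$, then $g_k\le\frac58g_{k-1}^2$. Also $g_k\ge\delta_k>0$. This proves the first claim.

While $g_{k-1}\ge\sqrt\lambda$, each step decreases the sequence by at least $\frac38\log(1+\lambda)$. While $1\le g_{k-1}<\sqrt\lambda$, each step decreases it by at least $1/2$. Since $\sqrt\lambda\le\lambda/\log(1+\lambda)$, the sequence falls below $1$ within $O(\lambda/\log(1+\lambda))$ steps. One more step brings it below $5/8$. Repeated squaring then brings it below $\tau$ within $O(\log\log(4/\tau))$ steps.

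Let $\bar g_k=\min\{g_k,1\}$. We have $\bar g_{K-1}>\tau$, which gives the bound on $\delta_K$. Moreover, $\bar g_k\le\bar g_{k-1}^2$ for all $k$, so $\bar g_{K-1-i}\ge\tau^{2^{-i}}$. Hence $\prod_{k<K}\bar g_k\ge\tau^2$, and the last bound follows. ∎

**Lemma 13.** *Let $\Sigma$ be a sum of $h$ independent uniform signs. If $\ell\ge1$ and $h\ge10\ell$, then $\Pr\big(\Sigma\ge\sqrt{9\ell h/2}\big)\ge e^{-22\ell}$.*

*Proof.* Let $\mathcal E$ be the event and $p$ its probability. Let $Q$ be the law of $h$ independent signs with mean $\mu=(\sqrt{9\ell/2}+1)/\sqrt h$. Then $h\mu^2\le10\ell\le h$, so $Q$ is well defined. Its KL divergence from the uniform law is at most $h\mu^2\le10\ell$.

Under $Q$, the variance of $\Sigma$ is at most $h$, so Cantelli's inequality gives $Q(\mathcal E)\ge1/2$. The data processing inequality now yields
$$10\ell\ge Q(\mathcal E)\log(1/p)-\log2 .$$
Therefore $\log(1/p)\le20\ell+2\log2\le22\ell$. ∎
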